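# Markov chains with smooth drifts on polyhedral cells converge to Gronwall-stable differential inclusions at rate $N^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the speed at which a Markov chain with a discontinuous drift approaches its differential inclusion limit. The drift is assumed to be smooth, with bounded derivatives, on each cell of a finite polyhedral partition. We show that the error over a finite horizon is $N^{-1/2+o(1)}$ as soon as the inclusion satisfies a deterministic Gronwall estimate, with an arbitrarily small loss in the exponent. This condition is also necessary if the bound is required to tolerate small errors in the drift. It holds when the inclusion is dissipative in some norm, up to a Lipschitz term. Neither the one-sided Lipschitz condition nor any assumption on tangencies, sliding motions or the number of switches is needed.

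The result is pathwise, and shows that the Euler scheme has order $1-o(1)$ under the same assumptions. If the Gronwall estimate holds without loss, the state space is bounded and the fixed point is exponentially stable, the stationary error is $O(N^{-1/2})$. This proves a conjecture of Gast and Gaujal for this class of systems, which includes their push/pull server farm.

*Keywords:* Mean field, differential inclusion, speed of convergence, stationary distribution, piecewise smooth dynamics, semi-algebraic geometry.

## 1. Introduction

A deterministic approximation of a stochastic system of size $N$ is most useful when its error is known. For smooth drifts this question is settled. The error is of order $N^{-1/2}$ over a finite horizon [10]. It has the same order in steady state if the fixed point is globally attracting and exponentially stable [17], and expected values are even more accurate [6].

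Priorities, thresholds and empty buffers make the drift discontinuous. Gast and Gaujal [7] proved that the limit is then a *differential inclusion* (DI)
$$\dot y(t)\in F(y(t)),\tag{1}$$
where $F$ is the convexified drift (see also [13]). They bound the error when $F$ is *one-sided Lipschitz* (OSL), that is, $\langle x-y,u-v\rangle\le L|x-y|^2$ for all $u\in F(x)$ and $v\in F(y)$. None of their applications is OSL in its natural coordinates, and for their two mean field models they found no change of variables that works in general. They ask for another condition that guarantees a speed of convergence. On the basis of simulations, they also conjecture that the stationary error is of order $N^{-1/2}$.

Two queues in tandem show how restrictive the OSL condition is. Their drift is
$$f(y)=(\lambda,0)+\mu_1\mathbf 1_{y_1>0}\,j_1+\mu_2\mathbf 1_{y_2>0}\,j_2,\qquad j_1=(-1,1),\quad j_2=(0,-1).$$
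The jump of an OSL drift across a surface is normal to that surface. A $C^1$ change of variables making $f$ OSL would therefore give a symmetric positive definite matrix $Q$ with $Qj_i$ parallel to the $i$th axis. This is impossible, because then $\langle Qj_1,j_2\rangle=0\ne\langle j_1,Qj_2\rangle$. Yet the dynamics is nonexpansive in the $\ell^1$ norm, so a disturbance $u$ displaces a trajectory by at most a constant times $\int|u|$. We call an estimate of this kind a *Gronwall estimate*.

A Gronwall estimate does not apply directly to noise. The noise of a Markov chain has $\int|u|$ of order one, and only $\sup_t|\int_0^tu|$ is small. Moreover, the chain may cross a discontinuity a number of times of order $N$, and each crossing can convert noise into bias.

Our main result is that, for drifts that are smooth on polyhedral cells, these two kinds of robustness are equivalent up to an arbitrarily small loss in the exponent (Theorem 1). A Gronwall estimate thus gives the rate $N^{-1/2+o(1)}$, and the exponent $1/2$ is optimal. When the estimate holds without loss, our bound improves for trajectories of small diameter (Theorem 2).

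The closest earlier results bound the error by $\sup_t|\int_0^tu|$, without loss, for special structures. This is the case for reflected dynamics whose Skorokhod map is Lipschitz [3, 12], such as the tandem above. It is also the case for subgradient flows of convex piecewise linear functions, by a theorem of Sharifnassab, Tsitsiklis and Golestani [15]. Sharifnassab and Golestani [14] ask what happens for nonexpansive piecewise linear systems. Their question concerns an infinite horizon and no loss, and we do not settle that form of it. Our theorem, on the other hand, allows arbitrary smooth pieces, whose jumps may rotate or vanish along the discontinuities.

We give two applications. Section 3 treats numerical integration and dependent noise. Section 4 treats mean field limits. There we prove the conjectured stationary rate $N^{-1/2}$ under a lossless Gronwall estimate and exponential stability (Theorem 5), and we verify the Gronwall estimate for the server farm and the basic volunteer computing model of [7].

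## 2. Gronwall estimates and speed of convergence

We first describe the model (§2.1), then state the main results (§2.2) and a way to check their assumption (§2.3).

### 2.1. Piecewise smooth drifts and their approximations

Let $\ell_1,\dots,\ell_m$ be non-constant affine functions on $\mathbb R^d$. A *cell* is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every $\ell_i$. Throughout the paper, the drift $f$ is *piecewise smooth*: on each cell $\sigma$ it agrees with a $C^\infty$ function $f_\sigma:\mathbb R^d\to\mathbb R^d$ that is bounded together with each of its derivatives. For a model with a compact state space, boundedness is obtained by a cutoff. We fix $B\ge1$ that bounds all the $|f_\sigma|$. The convexified drift of [7] is
$$F(y)=\operatorname{conv}\{f_\sigma(y):y\in\bar\sigma\}.$$
The DI (1) has a global solution from every initial point [5]. We write $|\cdot|$ for the Euclidean norm and $\|x\|_T=\sup_{0\le t\le T}|x(t)|$.

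As in [7], we consider Markov chains of the form
$$Y^N(k+1)=Y^N(k)+\gamma^N\big(f^N(Y^N(k))+U^N(k+1)\big),\tag{2}$$
where $U^N$ is a martingale difference sequence with $\mathbb E|U^N(k)|^2\le b$. The drift $f^N$ is within $\delta^N$ of $F$: for each $x$ there are $y$ and $u\in F(y)$ with $|x-y|\le\delta^N$ and $|f^N(x)-u|\le\delta^N$. We assume $\gamma^N,\delta^N\le1$. Typically $\gamma^N$ is of order $1/N$ and $\delta^N=O(1/N)$. We denote by $\bar Y^N$ the piecewise linear function with $\bar Y^N(k\gamma^N)=Y^N(k)$.

An absolutely continuous path $x$ can be close to solving (1) in two senses.

- It can have a small *defect* $D(x)=\int\operatorname{dist}(\dot x(t),F(x(t)))\,dt$.
- It can be an *$\varepsilon$-solution*: for almost every $t$, $\dot x(t)\in F(x')$ for some $x'$ with $|x'-x(t)|\le\varepsilon$.

The second notion describes a noisy system. An $\varepsilon$-solution can have a defect of order one, however small $\varepsilon$ is.

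For $0\le\kappa<1$, let $\omega_\kappa(s)=s+s^{1-\kappa}$. We say that $(\mathrm G_\kappa)$ holds if there is $C$ such that, for every solution $y$ and every absolutely continuous path $x$ on $[0,1]$,
$$\|x-y\|_1\le C\,\omega_\kappa\big(|x(0)-y(0)|+D(x)\big).\tag{$\mathrm G_\kappa$}$$
The DI is *Gronwall-stable* if $(\mathrm G_\kappa)$ holds for every $\kappa\in(0,1)$. This implies that solutions are unique. The lossless estimate $(\mathrm G_0)$, which Gronwall's lemma gives for a Lipschitz drift, implies Gronwall stability.

### 2.2. Main results

**Theorem 1.** *For a piecewise smooth drift, the following are equivalent.*

*(a) The DI (1) is Gronwall-stable.*

*(b) For all $T$ and $\kappa\in(0,1)$ there is $C$ such that, for every $\varepsilon$-solution $x$ and every solution $y$,*
$$\|x-y\|_T\le C\,\omega_\kappa\big(|x(0)-y(0)|+\varepsilon\big).$$

*(c) For all $T$, $b$ and $\kappa\in(0,1)$ there is $C$ such that, for every chain (2) with a deterministic initial state and every solution $y$,*
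$$\big(\mathbb E\|\bar Y^N-y\|_T^2\big)^{1/2}\le C\,\omega_\kappa\big(|Y^N(0)-y(0)|+\delta^N+\sqrt{\gamma^N}\big).$$

*Proof.* See Appendix B. □

The substance of the theorem is that (a) implies (b). The converse from (c) is elementary. It uses the freedom to take $\delta^N>0$, and we do not claim it for the smaller class of chains with $f^N=f$. The exponent of $\gamma^N$ cannot exceed $1/2$, as the case $f=0$ shows.

Continuous time population processes with bounded rates and jumps reduce to (2) by uniformization, as in [7, §2.3]. The Poisson clock adds $O(N^{-1/2})$ to the error and does not change stationary distributions.

For comparison, the bound of [7, Theorem 4] is the square root of the size of the noise, which gives $N^{-1/4}$ at a fixed confidence level. Under the OSL condition, a standard second moment computation improves this to $N^{-1/2}$. That computation needs both the inner product and the martingale property, and (b) needs neither.

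Under $(\mathrm G_0)$, the loss depends only on the ratio between the diameter of the path and $\varepsilon$.

**Theorem 2.** *Assume that the drift is piecewise smooth and that $(\mathrm G_0)$ holds. For all $T$ and $\kappa\in(0,1)$ there is $C$ such that, for every $\varepsilon$-solution $x$ and every solution $y$,*
$$\|x-y\|_T\le C\big(|x(0)-y(0)|+\varepsilon+\varepsilon^{1-\kappa}(\operatorname{diam}x([0,T]))^\kappa\big).$$

*Proof.* See Appendix B. □

Both theorems are proved by showing that an $\varepsilon$-solution is close to a path of small defect. The argument has three parts.

1. While the path stays near one cell, its chattering cancels by an integration by parts.
2. If the velocities are polynomials in time, the path changes regime only a few times. A Gronwall estimate excludes sustained rotation around a cell, because rescaled copies of such a motion would drift out of phase.
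3. A polynomial approximation of the path makes the velocities nearly polynomial. The first two parts then give a finer piecewise polynomial approximation, and this can be repeated.

The scaling argument in the second part is that of Bénilan and Crandall [1]. The use of polynomial approximation to control the complexity of a smooth system is due to Yomdin [18]. An induction on the dimension of the local geometry also appears in [15].

### 2.3. Checking the condition

The following standard argument, which goes back to Kato [9], shows that the inner product of the OSL condition can be replaced by any norm.

**Proposition 3.** *Let $\mathcal N$ be a norm on $\mathbb R^d$. Assume that for all $x,y$, $u\in F(x)$ and $v\in F(y)$, some subgradient $\xi$ of $\mathcal N$ at $x-y$ satisfies*
$$\langle\xi,u-v\rangle\le L\,\mathcal N(x-y).\tag{3}$$
*Then $(\mathrm G_0)$ holds.*

*Proof.* Let $\Delta=x-y$ be the difference between a path and a solution. Let $t$ be a time at which $\Delta$ and $\mathcal N(\Delta)$ are differentiable. For every subgradient $\xi$ at $\Delta(t)$, the function $\mathcal N(\Delta)-\langle\xi,\Delta\rangle$ has a minimum at $t$, so that $\frac d{dt}\mathcal N(\Delta)=\langle\xi,\dot\Delta\rangle$. Hence $\frac d{dt}\mathcal N(\Delta)\le L\mathcal N(\Delta)+C\operatorname{dist}(\dot x,F(x))$ almost everywhere, and Gronwall's lemma applies. □

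Condition (3) is preserved, with another $L$, when a Lipschitz function is added to the drift. It therefore concerns only the discontinuous terms.

## 3. Application 1: Numerical integration and dependent noise

Statement (b) makes no probabilistic assumption.

**Corollary 4.** *Let $f$ be piecewise smooth with a Gronwall-stable DI, and let $\gamma\le1$. Consider any sequence*
$$Y(k+1)=Y(k)+\gamma\big(f(\hat Y(k))+U(k+1)\big),\qquad|\hat Y(k)-Y(k)|\le\delta.$$
*Let $y$ be the solution starting from $Y(0)$, and let $M=\max_{k\le\lceil T/\gamma\rceil}|\gamma\sum_{i=1}^kU(i)|$. For every $\kappa\in(0,1)$,*
$$\|\bar Y-y\|_T\le C\,\omega_\kappa(\gamma+\delta+M),$$
*where $C$ depends only on $f$, $T$ and $\kappa$.*

*Proof.* Let $x$ start from $Y(0)$ and have slope $f(\hat Y(k))$ on $[k\gamma,(k+1)\gamma]$. Then $\|x-\bar Y\|_T\le M$, and $x$ is a $(B\gamma+\delta+M)$-solution. Apply Theorem 1(b). □

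With $U=0$ and $\delta=0$, the explicit Euler scheme has order $1-\kappa$ for every $\kappa>0$, although it does not locate the switching times. The classical order for general OSL inclusions is $1/2$, and order one is known under a strengthened OSL condition [11].

The term $\delta$ covers controllers that use a delayed or inaccurate state. The disturbance $U$ may be strongly dependent, since only its partial sums matter.

## 4. Application 2: Mean field limits

### 4.1. Speed of convergence of the stationary distribution

A unique attractor does not give the rate $N^{-1/2}$ by itself, even for a smooth drift. The critical Curie–Weiss model, for example, fluctuates on the scale $N^{-1/4}$ [4]. As in the smooth theory [6, 17], we assume exponential stability.

**Theorem 5.** *Assume that the drift is piecewise smooth and that $(\mathrm G_0)$ holds. Assume that the chains (2) take values in a compact set $E$, and that there are $y^*$, $M_0$ and $\alpha>0$ such that every solution starting in $E$ satisfies*
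$$|y(t)-y^*|\le M_0e^{-\alpha t}|y(0)-y^*|.\tag{4}$$
*Then there is $C$ such that, whenever $Y^N$ is stationary,*
$$\mathbb E|Y^N(0)-y^*|^2\le C\big(\gamma^N+(\delta^N)^2\big).$$

Condition (4) holds if $y^*$ is locally exponentially stable and attracts every point of $E$. Indeed, solutions depend continuously on their initial point, so by compactness they reach a given neighborhood of $y^*$ in bounded time.

*Proof.* Choose $T_0$ with $M_0e^{-\alpha T_0}\le1/4$. Let $T=T_0+1$ and $k=\lceil T_0/\gamma^N\rceil$. By (B.10) in the appendix, there is an $\varepsilon$-solution $x$ with $x(0)=Y^N(0)$ and $\|x-\bar Y^N\|_T\le\varepsilon$, where $\mathbb E\varepsilon^2\le C(\gamma^N+(\delta^N)^2)$.

Let $y$ be the solution from $Y^N(0)$, and put $a=|Y^N(0)-y^*|$ and $g=\|x-y\|_T$. The diameter of $x$ is at most $2(M_0a+g)$. Theorem 2 with $\kappa=1/2$ gives
$$g\le C\varepsilon+C\sqrt{\varepsilon(a+g)}\le\tfrac15(a+g)+C'\varepsilon .$$
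Thus $g\le a/4+2C'\varepsilon$, and on every sample path
$$|Y^N(k)-y^*|\le\tfrac12|Y^N(0)-y^*|+(2C'+1)\varepsilon .$$
Take $L^2$ norms. The two distances to $y^*$ are bounded and have the same law, which gives the result. □

### 4.2. Push and pull strategies in server farms

Consider the farm of [7, §4.3], which extends the model of [16]. There are $N$ servers with buffers of size $K$, and jobs arrive at rate $\lambda N$. A job joins a shortest queue with probability $q$, and a uniformly chosen queue otherwise. Each server works at rate $\mu=1-p$, and a central server of rate $pN$ serves a longest queue.

Let $s_i$ be the fraction of queues with at least $i$ jobs. The state lies in $E=\{1\ge s_1\ge\dots\ge s_K\ge0\}$. Put $s_0=1$, $s_{K+1}=0$ and $a=\lambda(1-q)$. The drift is
$$f_i(s)=a(s_{i-1}-s_i)-\mu(s_i-s_{i+1})-p\,\mathbf 1_{i=i^+(s)}+\lambda q\,\mathbf 1_{i=i^-(s)},$$
where $i^+(s)=\max\{i:s_i>0\}$ and $i^-(s)=\min\{i:s_i<1\}$. We use this formula on $\mathbb R^K$, with the affine part cut off away from $E$. No OSL change of variables was found in [7] when $p$ and $q$ are both positive.

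**Proposition 6.** *Let $\lambda,p\in[0,1)$, $q\in[0,1]$ and $K<\infty$. The DI satisfies $(\mathrm G_0)$, and (4) holds for some $s^*\in E$. Hence the error over a finite horizon, from the same initial state, is at most $N^{-1/2+o(1)}$, and the stationary mean square error is $O(1/N)$.*

*Proof.* An element of $F(s)$ is the affine part plus $-p\,\alpha+\lambda q\,\beta$. Here $\alpha$ is a probability vector carried by $i^+(s)$ and the indices $i^+(s)<i\le K$ with $s_i=0$. Likewise, $\beta$ is carried by $i^-(s)$ and the indices $1\le i<i^-(s)$ with $s_i=1$. Coordinates $0$ and $K+1$ are discarded.

*Choice of a subgradient.* Let $\Delta=x-y$ and $\mathcal N(\Delta)=\sum_{i=1}^Kw_i|\Delta_i|$, with positive weights. Put $I=\max(i^+(x),i^+(y))$ and $J=\min(i^-(x),i^-(y))$. Set $\xi_0=\xi_{K+1}=0$, and $\xi_i=w_i\operatorname{sgn}\Delta_i$ if $\Delta_i\ne0$. On ties, set:

- $\xi_i=\xi_I$ if $x_i=y_i=0$ and $i>I$;
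- $\xi_i=\xi_J$ if $x_i=y_i=1$ and $i<J$;
- $\xi_i=0$ otherwise.

If $\xi_I$ and $\xi_J$ are defined in terms of each other, take both equal to zero. This gives a subgradient of $\mathcal N$ in two cases: when $w\equiv1$, and when $w$ is nondecreasing and $x_1,y_1<1$.

In both cases $\langle\xi,\alpha^x-\alpha^y\rangle\ge0$. To see this, assume by symmetry that $I=i^+(x)$. An index $i>I$ in the support of $\alpha^x$ has $x_i=0\ge y_i$, so $\xi_i\ge\xi_I$. Similarly, an index $i>I$ in the support of $\alpha^y$ has $\xi_i\le\xi_I$. If that support contains some $i<I$, then $y_I\le0<x_I$, so $\xi_I=w_I\ge\xi_i$. Thus $\langle\xi,\alpha^x\rangle\ge\xi_I\ge\langle\xi,\alpha^y\rangle$.

We also have $\langle\xi,\beta^x-\beta^y\rangle\le0$. In the first case this follows from the symmetry $s_i\mapsto1-s_{K+1-i}$. In the second, $\beta^x=\beta^y$. Proposition 3 with $w\equiv1$ now gives $(\mathrm G_0)$.

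*Stability.* Solutions starting in $E$ stay in $E$, because they are limits of the chains. For two such solutions, in either of the two cases,
$$\frac d{dt}\mathcal N(\Delta)\le\sum_{i=1}^K|\Delta_i|\big(a(w_{i+1}-w_i)+\mu(w_{i-1}-w_i)\big),\qquad w_0=w_{K+1}=0.\tag{5}$$
A continuous semiflow on a compact convex set has a fixed point $s^*$. Summing the coordinates of $0\in F(s^*)$ shows that $s_1^*<1$, since otherwise the departure rate would be $1>\lambda$.

Take $y\equiv s^*$. For $w\equiv1$, the right side of (5) is at most $-\mu|\Delta_1|$. So the $\ell^1$ distance to $s^*$ does not increase, and $\Delta_1$, being integrable and Lipschitz, tends to zero. Therefore $x_1<1$ at all large times, and at all times if $x$ starts near $s^*$.

On $\{x_1<1\}$, use $w_i=1-\zeta^i$ with $0<\zeta<1$ and $a\zeta<\mu$. Every coefficient in (5) is then negative. Hence $s^*$ attracts $E$ and is locally exponentially stable in $E$, which gives (4). Theorems 1 and 5 apply. □

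### 4.3. Volunteer computing

In the basic model of [7, §4.4], the state consists of the fractions $y_1,y_2,y_3$ of busy, available and unavailable hosts, and of the buffer content $y_4\in[0,c_{\max}]$. The drift is an affine function plus
$$\varphi(y_2)\mathbf 1_{y_4>0}\,(1,-1,0,-1)+\lambda\mathbf 1_{y_4<c_{\max}}\,(0,0,0,1),$$
where $\varphi(y_2)$ is a positive multiple of $y_2$. We extend $\varphi$ by constants outside $[0,1]$ and cut off the affine part.

**Proposition 7.** *This DI satisfies $(\mathrm G_0)$. Hence the error over a finite horizon, from the same initial state, is at most $N^{-1/2+o(1)}$.*

*Proof.* Use $\mathcal N(\Delta)=|\Delta_1|+|\Delta_2|+|\Delta_3|+2|\Delta_4|$. In $F$, the two indicators become numbers $\theta,\theta'\in[0,1]$, respectively nondecreasing and nonincreasing in the fourth coordinate. Up to $O(|\Delta|)$, the left side of (3) is
$$\varphi(x_2)(\theta_x-\theta_y)(\xi_1-\xi_2-\xi_4)+\lambda(\theta'_x-\theta'_y)\xi_4 .$$
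If $\Delta_4\neq0$, then $\xi_4=2\operatorname{sgn}\Delta_4$ and both terms are nonpositive. If $x_4=y_4=0$, choose $\xi_4=\xi_1-\xi_2$. For any other tie, choose $\xi_4=0$. Both terms then vanish. □

## 5. Conclusion and future work

For drifts that are smooth on polyhedral cells, a deterministic Gronwall estimate gives the same exponent of convergence as in the smooth case. With a lossless estimate and exponential stability, it gives the stationary rate $N^{-1/2}$ itself.

Three questions are left open. We have not removed the loss $\kappa$ over a finite horizon, and it would be interesting to do so for martingale noise and analytic pieces. Our constants come from semi-algebraic geometry and are not suited to numerical use. Finally, the proof uses the flatness of the discontinuities, and does not cover curved surfaces that are tangent to one another.

## Appendix A. Polyhedral cells and semi-algebraic functions

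Normalize the $\ell_i$ to have unit gradients, and let $\sigma_i$ be the sign of $\ell_i$ on the cell $\sigma$. Write $\tau\succeq\sigma$ if $\sigma\subset\bar\tau$. The *star* of $\sigma$ is the open set
$$\operatorname{st}(\sigma)=\bigcup_{\tau\succeq\sigma}\tau=\{y:\sigma_i\ell_i(y)>0\text{ whenever }\sigma_i\ne0\}.$$
On this set, $F$ involves only the cells $\tau\succeq\sigma$. Let $P_\sigma$ be the orthogonal projection on the normal space of $\sigma$. Put $\pi_\sigma(y)=P_\sigma(y-y_\sigma)$, where $y_\sigma$ is any point of $\sigma$. Closed balls are denoted by $\mathbb B(y,s)$.

**Lemma 8.** *There are $C$ and $\eta\in(0,1)$ such that the following hold for $0<s\le\eta$.*

*(i) If $y\in\operatorname{st}(\sigma)$, then $|\pi_\sigma(y)|\le\operatorname{dist}(y,\sigma)\le C|\pi_\sigma(y)|$.*

*(ii) For every $y$, some cell $\sigma$ satisfies $\mathbb B(y,s)\subset\operatorname{st}(\sigma)$ and $\operatorname{dist}(y,\sigma)\le Cs$.*

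*(iii) If $y\in\bar\sigma$, some $y'\in\sigma$ satisfies $|y'-y|\le Cs$ and $\mathbb B(y',s)\subset\operatorname{st}(\sigma)$.*

*(iv) If $X\neq0$ is normal to $\sigma$, there is $\tau\succ\sigma$ whose star contains every $y\in\operatorname{st}(\sigma)$ with $|\pi_\sigma(y)-X|\le\eta|X|$.*

*Proof.* Hoffman's theorem [8] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. The constant depends only on the constraint matrix. This gives (i). Applied to the constraints $\ell_i=0$ for $\sigma_i=0$ and $\sigma_i\ell_i\ge2s$ otherwise, it gives (iii).

For (ii), impose $\ell_i=0$ if $\ell_i$ vanishes somewhere on $\mathbb B(y,s)$, and impose weakly the sign of $\ell_i(y)$ otherwise. The point $y$ violates this system by at most $s$. There are finitely many such systems, and the violation of an infeasible one is bounded below. So the system is feasible for small $s$. Let $\sigma$ be the cell of a solution within $Cs$ of $y$. Every $\ell_i$ with $\sigma_i\ne0$ has sign $\sigma_i$ on the ball.

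For (iv), the sign conditions that define the stars of the cells $\tau\succ\sigma$ give an open cover of the unit sphere of the normal space. Take $\eta$ smaller than a Lebesgue number of this cover. □

A set or a function has *bounded complexity* if it belongs to a fixed semi-algebraic family, with arbitrary values of the real parameters. We use the following facts [2, Chapters 3, 6 and 7].

- A subset of $\mathbb R$ of bounded complexity is a union of a bounded number of points and intervals.
- If a set of pairs $(t,v)$ has bounded complexity and nonempty fibers, it has a selection $t\mapsto v(t)$ of bounded complexity.
- For fixed $k$, the domain of a function of one variable of bounded complexity splits into a bounded number of points and open intervals. On each interval the function is $C^k$, and the coordinates of its derivatives of orders $0,\dots,k$ are monotone.

In particular, such a function on an interval has total variation at most a constant times its supremum norm.

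**Lemma 9.** *Let $g$ have bounded complexity on an interval of length at most one, with $|g|\le1$. For fixed $k$ and $0<\alpha<1/2$, the interval splits into at most $C\alpha^{-1/k}\log(1/\alpha)$ intervals, on each of which $g$ is within $\alpha$ in $L^1$ of a polynomial of degree less than $k$.*

*Proof.* Work on one of the intervals above, and let $s(t)$ be the distance to its ends. A monotone derivative lies between the two adjacent difference quotients, so by induction $|g^{(j)}(t)|\le Cs(t)^{-j}$ for $j\le k$. Use the zero polynomial within $\alpha$ of each end. Elsewhere, use Taylor polynomials on intervals of length comparable to $\alpha^{1/k}s(t)/C$. □

## Appendix B. Proofs of Theorem 1 and Theorem 2

From now on, a path may have finitely many jumps, whose sizes are added to its defect. The estimate $(\mathrm G_\kappa)$ extends to such paths, by replacing each jump with a fast linear motion and passing to the limit. It also holds on intervals shorter than $[0,1]$, since a path can be continued by a solution. In B.1–B.3, the DI is assumed to be Gronwall-stable.

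### Appendix B.1. Frozen inclusions

Fix a cell $\sigma$ and a point $y\in\bar\sigma$. For $\tau\succeq\sigma$, let $K_\tau$ be the tangent cone of $\bar\tau$ at the points of $\sigma$. The inclusion *frozen at $(\sigma,y)$* is
$$\dot z\in G(z)=\operatorname{conv}\{f_\tau(y):\tau\succeq\sigma,\ z\in K_\tau\}.$$
The map $G$ is invariant under positive dilations and under translations parallel to $\sigma$. Moreover $G(z)\subset G(0)$ and $\pi_\sigma(\bar\tau)\subset K_\tau$. If $z\in K_\tau$, then $G(z)$ contains $f_{\tau'}(y)$ for all $\tau'\succeq\tau$. We write $D_G$ for the defect with respect to $G$.

**Lemma 10.** *Let $z,z'$ be paths on an interval $[0,t]$ with $t\le1$ and $|z(0)|\le1$. Put $e=|z(0)-z'(0)|+D_G(z)+D_G(z')$. For every $\kappa\in(0,1)$,*
$$|z(t)-z'(t)|\le C\omega_\kappa(e),$$
*where $C$ does not depend on $(\sigma,y)$. Under $(\mathrm G_0)$, this holds with $\kappa=0$.*

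*Proof.* For $e\ge1$, use the bound $e+2B$. Otherwise both paths stay in $\mathbb B(0,B+3)$. We may assume $e>0$, by replacing it with a positive upper bound and taking a limit. Let $s=\eta e/(B+3)$, and take $y'$ from Lemma 8(iii) for the radius $\eta e$.

The paths $y'+sz(\cdot/s)$ and $y'+sz'(\cdot/s)$ stay in $\operatorname{st}(\sigma)$, within $Cs$ of $y$. Their initial distance and their defects for $F$ are therefore at most $se+Cs^2\le Ce^2$. Comparing both with one solution by $(\mathrm G_{\kappa/2})$ gives $s|z(t)-z'(t)|\le Ce^{2-\kappa}$. □

In particular, the frozen solution from $0$ is unique. By dilation invariance it has the form $t\,v_\sigma(y)$, with $v_\sigma(y)\in G(0)$.

We will use Lemma 10 in the following form, with parameters $\Lambda\ge1$ and $\varepsilon>0$:
$$|z(t)-z'(t)|\le\Lambda(e+\varepsilon)\quad\text{for all frozen inclusions and all }z,z'\text{ as in Lemma 10}.\tag{B.1}$$
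This has two consequences. First, the path $t\,v_\sigma(y')$ has defect $O(|y-y'|)$ for the inclusion frozen at $(\sigma,y)$. Hence
$$|v_\sigma(y)-v_\sigma(y')|\le C\Lambda(|y-y'|+\varepsilon),\qquad y,y'\in\bar\sigma.\tag{B.2}$$

Second, let $u\in G(0)$. The path $t(u-P_\sigma u)$ is parallel to $\sigma$, so its defect is at most $|P_\sigma u|$. Hence $|u-v_\sigma(y)|\le2\Lambda(|P_\sigma u|+\varepsilon)$. Let $\mathbf e$ be a signed coordinate vector, and apply the minimax theorem to $\langle\mathbf e,u-v_\sigma(y)\rangle-\langle\mu,P_\sigma u\rangle$, for $u\in G(0)$ and $|\mu|\le2\Lambda$. We obtain a multiplier $\mu_{\mathbf e}$ with $|\mu_{\mathbf e}|\le2\Lambda$ and
$$\langle\mathbf e,f_\tau(y)-v_\sigma(y)\rangle\le\langle\mu_{\mathbf e},P_\sigma f_\tau(y)\rangle+2\Lambda\varepsilon\qquad\text{for all }\tau\succeq\sigma.\tag{B.3}$$

### Appendix B.2. From $\varepsilon$-solutions to paths of small defect

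Fix an integer $J\ge4$ and define
$$A=3\cdot32^d+4,\qquad\nu=\frac1{2AJ},\qquad k=\frac{2(J+2)}\nu.$$

**Proposition 11.** *There is $h_0>0$ with the following property. Let $0<h\le h_0$ and $0<r\le B$, and assume that (B.1) holds with*
$$\Lambda=h^{-\nu},\qquad\varepsilon=h^{J+1}r.$$
*Let $x$ be an $\varepsilon$-solution of diameter at most $r$, on a time interval of length at most one. Then $x$ is uniformly within $\varepsilon h^{-4}$ of a path of defect at most $\varepsilon h^{-4}$.*

In B.2 and B.3, constants $C$ depend only on $f$ and $J$. We take $h_0$ so small that $C\log(1/h)\le\Lambda^{1/2}$ for each of the finitely many constants that occur. Note that $\Lambda^Ah\le1$. The proposition follows by iterating the next lemma.

**Lemma 12.** *In the setting of Proposition 11, let $I$ be an interval of length at most $h$, and let $\varepsilon/h\le\delta\le\min(r,Bh)$. Assume that on $I$, $x$ is within $\delta$ of a polynomial $q$ of degree at most $k$. Put $\delta'=\Lambda^Ah\delta$. Then $I$ splits into at most $\Lambda^A$ intervals, on each of which:*

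- *$x$ is within $\delta'$ of a polynomial of degree at most $k$;*
- *$x$ is within $\delta'$ of a path of defect at most $\delta'$.*

*Proof of Proposition 11.* Split time into at most $2/h$ intervals of length at most $h$. On each of them, $x$ is within $\delta_0=\min(r,Bh)$ of a constant. Put $\delta_j=(\Lambda^Ah)^j\delta_0$. Since $\delta_0\ge hr$, we have $\varepsilon/h\le\delta_j\le\delta_0$ for $j<J$.

We can thus apply Lemma 12 $J$ times. This yields at most $2\Lambda^{AJ}/h$ intervals, each carrying a path within $\delta_J$ of $x$ and of defect at most $\delta_J$. Concatenating these paths creates jumps of size at most $2\delta_J$. The total defect, and also the distance to $x$, is at most
$$6\Lambda^{AJ}\delta_J/h\le6\Lambda^{2AJ}h^{J-1}r=6\varepsilon h^{-3}\le\varepsilon h^{-4}.\qquad\square$$

### Appendix B.3. Proof of Lemma 12

Put $\rho_0=h\delta$, so that $\rho_0\ge\varepsilon$. An interval is *$\sigma$-local* if $\mathbb B(x(t),\varepsilon)\subset\operatorname{st}(\sigma)$ at all its interior times. It is *sliding, of type $\sigma$ and width $\rho$*, if in addition $\operatorname{dist}(x(t),\sigma)\le\rho$ on it.

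**Step 1: polynomial velocities.** Apply Lemma 8(ii) to $q(t)$, with radius $2\delta$. For each cell, the set of times at which it satisfies the conclusion has bounded complexity. After splitting $I$ into at most $C$ intervals, we may therefore assume that $I$ is sliding, of some type $\sigma_0$ and width $C\delta$. Choose $y_t\in\bar\sigma_0$ within $C\delta$ of $x(t)$. All the cells considered below are $\succeq\sigma_0$, so their closures contain $y_t$.

Take the Taylor polynomial of order $J+1$ of $f_\tau$ at a point of $x(I)$. Its error on $x(I)$ is at most $C\min(r,Bh)^{J+2}\le C\varepsilon$. Composing it with $q$ gives a polynomial $p_\tau$ of bounded degree such that
$$|p_\tau(t)-f_\tau(x(t))|\le C\delta\qquad(t\in I).$$

Fix $t_I\in I$. For each $\sigma$ and $t$, consider the following conditions on vectors $V$ and $(\mu_{\mathbf e})$:
$$\begin{gathered}\operatorname{dist}\big(V,\operatorname{conv}\{p_\tau(t):\tau\succeq\sigma\}\big)\le\Lambda\delta,\qquad|V-v_\sigma(y_{t_I})|\le\Lambda^2r,\qquad|\mu_{\mathbf e}|\le2\Lambda,\\
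\langle\mathbf e,p_\tau(t)-V\rangle\le\langle\mu_{\mathbf e},P_\sigma p_\tau(t)\rangle+\Lambda^2\delta\qquad\text{for all }\mathbf e\text{ and all }\tau\succeq\sigma.\end{gathered}\tag{B.4}$$
By (B.2) and (B.3), they can be satisfied with $V=v_\sigma(y_t)$. They have bounded complexity, so they have solutions $V_\sigma(t)$ and $\mu_{\mathbf e}(t)$ of bounded complexity. In particular, each $\mu_{\mathbf e}$ has total variation at most $C\Lambda$.

**Step 2: motion on a sliding interval.** Let $[s,t]$ be sliding, of type $\sigma$ and width $\rho\ge\rho_0$. Almost everywhere on it, $\dot x$ is within $C\delta$ of $\operatorname{conv}\{p_\tau:\tau\succeq\sigma\}$. By (B.4),
$$\langle\mathbf e,\dot x-V_\sigma\rangle\le\Big\langle\mu_{\mathbf e},\frac d{dt}\pi_\sigma(x)\Big\rangle+C\Lambda^2\delta.$$
Since $|\pi_\sigma(x)|\le\rho$, integration by parts bounds the integral of the first term on the right by $C\Lambda\rho$. Using all the vectors $\mathbf e$, we obtain
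$$\Big|x(t)-x(s)-\int_s^tV_\sigma\Big|\le\Lambda^3\rho.\tag{B.5}$$

**Step 3: there are few sliding intervals.** Let $n_c=\Lambda^{3\cdot32^c}$. We prove the following by induction on $c\le d$.

> If $\sigma$ has codimension at most $c$, every $\sigma$-local subinterval of $I$ splits into at most $n_c$ sliding intervals, of types $\succeq\sigma$ and of width $n_c\rho_0$.

For $c=0$ the interval is already sliding. Let $\sigma$ have codimension $c\ge1$, and write
$$n=n_{c-1}\ge\Lambda^3,\qquad P=P_\sigma,\qquad X(t)=\pi_\sigma(x(t)),\qquad R(t)=|X(t)|,\qquad\rho_1=n^{20}\rho_0.$$
By Step 1, $R\le C\delta$.

*(3a) Freezing the velocities.* Let $g$ be a coordinate of some $PV_\tau$, with $\tau\succeq\sigma$. Its range has diameter at most $2\Lambda^2r$. Hence the range of
$$\psi=\operatorname{sgn}(g)\log(1+|g|/\varepsilon)$$
has diameter at most $2\log(1+2\Lambda^2h^{-J-1})\le\Lambda$. The function $\psi$ has a bounded number of continuous monotone branches. We can thus cut the interval into at most $n^{19}$ *pieces*, in the interior of which every such $\psi$ oscillates by at most $n^{-18}/C$. Since $dg/d\psi=|g|+\varepsilon$, this gives, for interior times $t,t^\circ$ of one piece,
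$$|PV_\tau(t)-PV_\tau(t^\circ)|\le n^{-18}\big(|PV_\tau(t^\circ)|+\varepsilon\big).\tag{B.6}$$
Fix a piece and an interior time $t^\circ$. Put $u_\tau=PV_\tau(t^\circ)$, and let $G$ be the inclusion frozen at $(\sigma,y_{t^\circ})$. By (B.4), $V_\tau(t^\circ)$ is within $C\Lambda\delta$ of $G(z)$ for every $z\in K_\tau$.

*(3b) Motion in an annulus.* Let $[t_0,t_1]$ be a subinterval of the piece on which $\varrho/n^2\le R\le\varrho$, for some $\varrho\ge\rho_1$. We claim that it splits into at most $n^{11}$ sliding intervals of width $n\rho_0$, and that
$$\max_{[t_0,t_1]}R<n\max\big(R(t_0),R(t_1)\big).\tag{B.7}$$

Shift time so that $t_0=0$. Cut $[0,t_1]$ into *stages*, ending a stage when $X$ has moved by $\varrho/n^3$ from its value at the start of that stage. By Lemma 8(iv), each stage is $\tau$-local for some $\tau\succ\sigma$. By induction, it splits into at most $n$ sliding intervals of width $n\rho_0$. Call a sliding interval $[s,t]$ *long* if $|X(t)-X(s)|\ge\varrho/n^4$. Every stage except possibly the last contains a long interval.

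Keep only the first $n^{10}$ stages, or all of them if there are fewer. For $s<t$ in one of their sliding intervals, of type $\tau$, (B.5) and (B.6) give
$$|X(t)-X(s)-(t-s)u_\tau|\le n^2\rho_0+n^{-18}\big((t-s)|u_\tau|+\varepsilon\big).$$
Since $|X|\le\varrho$, it follows that
$$(t-s)|u_\tau|\le3\varrho,\qquad|X(t)-X(s)-(t-s)u_\tau|\le5n^{-18}\varrho.\tag{B.8}$$

We build a path $z$ for the frozen inclusion. On a sliding interval of type $\tau$, take the points of $\bar\tau$ nearest to the two end values of $x$, and let $Pz$ interpolate linearly between their images under $\pi_\sigma$. Let $z-Pz$ be continuous, start from $0$, and have velocity $V_\tau(t^\circ)-u_\tau$ on this interval. Then $z\in K_\tau$ on this interval.

There are at most $n^{11}$ intervals, and the jumps of $z$ have size at most $2n\rho_0$. By (B.8),
$$\sup|Pz-X|\le Cn^{-18}\varrho,\qquad D_G(z)\le Cn^{-7}\varrho+C\Lambda\rho_0.$$
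Both quantities, as well as $\varepsilon$, are at most $D_*=n^{-6}\varrho$. Also $|z(0)|\le R(0)+n\rho_0$, which is at most $\min(1,R(0)+D_*)$.

For $0<s<t$, put $\lambda=s/t$. The path $\lambda z(\cdot/\lambda)$ also has defect at most $D_*$. Comparing it with $z$ at time $s$, by (B.1), gives
$$|z(s)-\lambda z(t)|\le\Lambda\big(2(1-\lambda)\varrho+3D_*\big).$$
After projection by $P$, we get
$$|X(t)-X(s)|\le n\Big(\frac{t-s}t\,\varrho+D_*\Big),\tag{B.9}$$
and this also holds for $s=0$.

Let $[s,t]$ be a long interval of type $\tau$. By (B.8), $u_\tau\ne0$ and $t-s\ge\varrho/(2n^4|u_\tau|)$. By (B.9) and (B.8),
$$t\le2n^5(t-s)\le6n^5\varrho/|u_\tau|.$$
Hence there are at most $12n^9$ long intervals of each type, and fewer than $n^{10}-1$ in total. So fewer than $n^{10}$ stages were kept, which means that none was discarded. This proves the first claim, and shows that $z$ is defined on all of $[0,t_1]$.

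Finally, compare $z$ with the frozen solution $tv$, where $v=v_\sigma(y_{t^\circ})$. Since $D_*\le R(0)$, (B.1) gives $|X(t)-tPv|\le C\Lambda R(0)$. At time $t_1$, this yields $t_1|Pv|\le R(t_1)+C\Lambda R(0)$. Therefore $R(t)\le R(t_1)+2C\Lambda R(0)$ on $[0,t_1]$, which proves (B.7).

*(3c) Passing through the scales.* For any times $s\le t\le s'$ in the piece,
$$R(t)\le n\max\big(R(s),R(s'),\rho_1\big).$$
Otherwise, let $\varrho$ be the maximum of $R$ on $[s,s']$. Consider the largest interval in $[s,s']$ around a maximizer on which $R\ge\varrho/n$. At both of its ends $R=\varrho/n$, which contradicts (B.7).

Let $t_*$ minimize $R$ on the piece. For $t_*\le t\le s'$, we get $R(t)\le n\max(R(s'),\rho_1)$. Cut the part to the right of $t_*$ at the first times when $R\ge n^i\rho_1$, for $i=2,3,\dots$. Since $R\le C\rho_0/h$, there are at most $n$ such times. We discard intervals of length zero.

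Before the cut of index $2$, we have $R\le n^2\rho_1$. By Lemma 8(i), this interval is sliding, of type $\sigma$ and width $Cn^{22}\rho_0$. From the cut of index $i$ to the next cut, or to the end of the piece, we have $n^{i-1}\rho_1\le R\le n^{i+1}\rho_1$, so (3b) applies. The part to the left of $t_*$ is cut in the same way, going backwards.

Summing over the pieces gives at most $2n^{19}(1+n^{12})\le n^{32}$ sliding intervals, of width at most $n^{32}\rho_0$. This completes the induction.

**Step 4: the new approximations.** By Step 3 with $\sigma=\sigma_0$, $I$ splits into at most $n_d$ sliding intervals of width $\rho=n_d\rho_0$. Consider one of them, of type $\tau$. Apply Lemma 9 to $(V_\tau-v_\tau(y_{t_I}))/(\Lambda^2r)$, with $\alpha=\varepsilon/(\Lambda^2r)\ge h^{J+2}$. Our choice of $k$ gives $\alpha^{-1/k}\le\Lambda^{1/2}$, so we obtain at most $\Lambda$ subintervals.

On each subinterval there is a polynomial $Q$ of degree at most $k$, equal to $x$ at the left end, with $\int|\dot Q-V_\tau|\le\varepsilon$. By (B.5), $|x-Q|\le2\Lambda^3\rho$.

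Let $w(t)$ be the point of $\bar\tau$ nearest to $Q(t)$. The function $Q-w$ is Lipschitz, has bounded complexity, and is bounded by $3\Lambda^3\rho$. Its total variation is therefore at most $C\Lambda^3\rho$. Moreover $|w-x|\le5\Lambda^3\rho\le\delta$, and $F(w)$ contains $f_{\tau'}(w)$ for all $\tau'\succeq\tau$. By (B.4), $\operatorname{dist}(V_\tau,F(w))\le C\Lambda\delta$. Consequently
$$D(w)\le\int|\dot w-\dot Q|+\int|\dot Q-V_\tau|+C\Lambda h\delta\le C\Lambda^3\rho\le\Lambda^4n_d\rho_0=\delta'.$$
Including the splitting of Step 1, the number of intervals is at most $Cn_d\Lambda\le\Lambda^A$. □

### Appendix B.4. End of the proofs

*Theorem 1, (a) implies (b).* It suffices to treat $T\le1$, since the estimate can be iterated with a smaller $\kappa$. We may also assume that $\varepsilon$ is positive and small, because $\|x-y\|_T\le|x(0)-y(0)|+2B$.

Take $r=B$ and $h=(\varepsilon/B)^{1/(J+1)}$. For $\varepsilon\le1$ we have $\omega_\beta(e)\le2\varepsilon^{-\beta}(e+\varepsilon)$. So Lemma 10, with an exponent $\beta<\nu/(J+1)$, gives (B.1) for small $\varepsilon$. Proposition 11 then provides a path $w$ with
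$$\|w-x\|_T+D(w)\le C\varepsilon^{1-4/(J+1)}.$$
Choose $J$ with $4/(J+1)\le\kappa/2$, and apply $(\mathrm G_{\kappa/2})$ to $w$.

*Theorem 2.* Again we may take $T\le1$. Choose $J$ with $4/(J+1)\le\kappa$. By Lemma 10, after decreasing $h_0$, (B.1) holds for all $h\le h_0$ and all $\varepsilon$. If $\varepsilon>Bh_0^{J+1}$, the trivial bound above suffices. Otherwise, take
$$r=\max\big(\operatorname{diam}x([0,T]),\ \varepsilon h_0^{-J-1}\big)\le B,\qquad h=(\varepsilon/r)^{1/(J+1)}\le h_0.$$
Proposition 11 gives $w$ with $\|w-x\|_T+D(w)\le2\varepsilon(r/\varepsilon)^\kappa$. Apply $(\mathrm G_0)$ to $w$.

*Theorem 1, (b) implies (c).* For each $j$, choose $y_j$ and $u_j\in F(y_j)$ within $\delta^N$ of $Y^N(j)$ and $f^N(Y^N(j))$ respectively. Let $x$ start from $Y^N(0)$ and have slope $u_j$ on $[j\gamma^N,(j+1)\gamma^N]$. Put
$$\varepsilon=(T+1)\delta^N+B\gamma^N+\max_{j\le\lceil T/\gamma^N\rceil}\Big|\gamma^N\sum_{i=1}^jU^N(i)\Big|.$$
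By (2) and Doob's inequality,
$$x\text{ is an }\varepsilon\text{-solution on }[0,T],\qquad\|x-\bar Y^N\|_T\le\varepsilon,\qquad\mathbb E\varepsilon^2\le C\big(\gamma^N+(\delta^N)^2\big).\tag{B.10}$$
Apply (b) on each sample path, and then Jensen's inequality.

*Theorem 1, (c) implies (a).* Let $x$ be absolutely continuous on $[0,1]$, and let $e>0$ be an upper bound for $|x(0)-y(0)|+D(x)$. We may assume $e\le1/4$. Let $u(t)$ be the point of $F(x(t))$ nearest to $\dot x(t)$.

Take $\gamma\le e^2/B$ small, with $1/\gamma$ an integer. There are times $t_j\in[j\gamma,(j+1)\gamma)$ such that the step function with values $u(t_j)$ is within $e$ of $u$ in $L^1$. Indeed, for uniformly chosen times, the expected distance tends to zero with $\gamma$.

Choose successively $u_j$ within $e$ of $u(t_j)$, so that the points $Y(j)=x(0)+\gamma\sum_{i<j}u_i$ are distinct. Then $\|\bar Y-x\|_1\le3e$ and $|Y(j)-x(t_j)|\le4e$. Define $f^N(Y(j))=u_j$, and $f^N=f$ elsewhere. This is a chain (2) with no noise and with $\delta^N=4e$. By (c), $\|x-y\|_1\le3e+C\omega_\kappa(6e)$, which is $(\mathrm G_\kappa)$. □
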